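\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{Linear Convergence without a Condition Number\\ through a Riemannian John Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a complete $d$-dimensional manifold whose curvature and injectivity radius are controlled by a length $\tau$. We prove that every compact geodesically convex body $K$, however thin, lies between the exponential images of two concentric homothetic ellipsoids with ratio $(2d)^{O(d)}(1+\diam K/\tau)$. The same ideas give a deterministic method that minimizes any continuous geodesically convex function over such a body at a linear rate depending only on the geometry. One iteration uses $2^{O(d^7)}$ function values, exponential and logarithm maps, and arithmetic operations, so in each fixed dimension accuracy $\eps$ costs $O(\log(1/\eps))$. Geodesics cannot be dispensed with: already on flat surfaces in $\R^3$, every deterministic method that only evaluates the objective and the constraint locally, such as Sequential Quadratic Programming, needs $\Omega(\log(1/\eps)\log\log(1/\eps))$ evaluations for nonsmooth objectives.
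\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{problem}
\begin{aligned}
\text{minimize}\quad & f(x),\\
\text{subject to}\quad & x\in S\subseteq\cM,
\end{aligned}
\end{equation}
where $\cM$ is a $d$-dimensional Riemannian manifold and both $S$ and $f$ are geodesically convex. The motivating case is a constraint set $\cM=\{x\in\R^n:F(x)=0\}$.

Two families of methods apply to that case. Riemannian methods move along geodesics, or along retractions that approximate them~\cite{AMS}. Sequential Quadratic Programming (SQP) works with linearizations of $F$ and tolerates infeasible iterates~\cite{NW}. Bai and Mei~\cite{BM} showed that first-order SQP nearly coincides with Riemannian gradient descent close to $\cM$. Both converge locally at the \emph{canonical rate} $(1-\Omega(1/\kappa_R))^k$, where $\kappa_R$ is the condition number of the Riemannian Hessian. Their broader question was the complexity of first-order methods that may compute freely with the constraint.

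Without constraints, the condition number is not the last word. The ellipsoid method converges linearly on every convex function, at a rate and with a cost per iteration that depend only on the dimension~\cite{NY}. It can do so because every convex body is close to an ellipsoid, by John's theorem~\cite{John}. A bounded amount of data therefore describes a sublevel set, no matter how elongated the set becomes.

This leads to two questions. Can $\kappa_R$ be removed from the rate on an arbitrary manifold, with bounded work per iteration? If so, does the agreement between SQP and Riemannian methods persist? The first question is difficult because, unless the curvature is constant, no chart turns all geodesics into straight lines. On a set of length $\ell$ the distortion is polynomial in $\ell$, while the thickness of the set can be arbitrarily smaller.

\subsection{Contribution and related work}

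We answer the first question positively and the second negatively.

\begin{enumerate}
\item We prove a John theorem for geodesically convex sets, assuming only bounds on the sectional curvature and the injectivity radius (Theorem~\ref{thm:john}). The ratio does not depend on how thin the set is. The proof treats one axis at a time. At the scale of that axis the geometry is almost Euclidean, and the errors inherited from longer axes are bounded by convexity itself, since geodesics cannot leave the set.

\item On all such manifolds we give a deterministic algorithm whose linear rate involves no property of $f$ (Theorem~\ref{thm:rate}). It needs neither smoothness nor growth conditions. Counting exponential and logarithm maps at unit cost, its work per iteration depends only on $d$.

\item We prove that no deterministic method has such a guarantee if it accesses $f$ and $F$ only by local evaluations (Theorem~\ref{thm:lower}). This holds with one constraint in $\R^3$, for Lipschitz objectives, and even though an exact retraction is available.
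\end{enumerate}

\paragraph{Related work}
Criscitiello, Mart\'inez-Rubio and Boumal~\cite{CMB} asked for a deterministic method for geodesically convex optimization under bounded curvature, with $O(\log(1/\eps))$ queries, work per query independent of $\eps$, and polynomial dependence on the dimension. For constant curvature they gave a method with $O(d^2\log^2(1/\eps))$ queries. A recent preprint~\cite{LS} treats locally symmetric manifolds. On Hadamard manifolds, Rusciano~\cite{Rus} showed that $O(d^2\log(1/\eps))$ subgradients suffice, up to geometric terms, but his queries are centerpoints that are not known to be efficiently computable. Subgradient and bundle methods~\cite{ZS,DGM} are sublinear unless $f$ satisfies a growth condition, and interior-point methods~\cite{HNW} require self-concordance. Further links between SQP and Riemannian methods appear in~\cite{GF}.

Theorem~\ref{thm:rate} answers the question of~\cite{CMB} in every fixed dimension, for manifolds with injectivity radius bounded below (all Hadamard manifolds, for instance) and with geodesics at unit cost. It does not give polynomial dependence on $d$. To our knowledge, Theorem~\ref{thm:john} has no precedent on general manifolds.

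Several ingredients are classical. Polling a finite set of points comes from pattern search~\cite{Tor}. Deriving an outer bound from a large inscribed simplex goes back to Lenstra~\cite{Len}. Restricting each step to a small ball follows~\cite{MR,CMB}, and the lower bound uses a resisting oracle in the manner of~\cite{NY}.

\paragraph{Paper organization}
Section~\ref{sec:prelim} contains the assumptions, the geometric estimates and the algorithm. Section~\ref{sec:main} states the three theorems, and Sections~\ref{sec:john}--\ref{sec:lower} prove them. Section~\ref{sec:example} shows on a cylinder why the linear coordinates used by SQP fail.

\subsection{Notation}
Norms are Euclidean or Riemannian for vectors, and operator norms for linear maps. The closed geodesic ball is $\ball(x,\rho)$. We write $\Exp_x$ for the exponential map, $\Log_x$ for its inverse near $x$, and $\mathsf P_{xy}:T_x\cM\to T_y\cM$ for parallel transport along the minimizing geodesic between nearby points. The symbol $\vol$ denotes Riemannian volume on $\cM$ and Lebesgue measure on a tangent space, and $\conv$ is the ordinary convex hull in a tangent space. Ellipsoids are solid and centered at the origin. The constants $c,C,C_0,C_1,\dots$ are positive and absolute.

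\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions}

\begin{assumption}[Bounded geometry]\label{ass:geom}
The manifold $\cM$ is smooth, complete and $d$-dimensional. For some $\tau>0$, its sectional curvatures lie in $[-\tau^{-2},\tau^{-2}]$ and its injectivity radius is at least $\tau$.
\end{assumption}

This covers the constraint sets of~\cite{BM}, for smooth $F$. If $\nabla F$ is $\beta_F$-Lipschitz and $\sigma_{\min}(\nabla F)\ge\gamma_F$ on $\cM=\{F=0\}$, one may take $\tau=\gamma_F/(2\beta_F)$; see Appendix~\ref{app:embedded}.

A subset of $\cM$ is \emph{convex} if any two of its points are joined by a minimizing geodesic inside it. Under Assumption~\ref{ass:geom}, points at distance less than $\tau$ are joined by a unique minimizing geodesic, and balls of radius at most $\tau/4$ are convex~\cite{CE}.

\begin{assumption}[Convexity]\label{ass:convex}
The set $S\subseteq\cM$ is compact, has diameter at most $D$, and contains a given ball $\ball(x_0,r_0)$ with $r_0>0$. The function $f:S\to\R$ is continuous. Any two points of $S$ are joined by a minimizing geodesic in $S$ along which $f$ is convex.
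\end{assumption}

Let $x_\star$ be a minimizer and $f_\star=f(x_\star)$. Evaluating $f$ outside $S$ returns $+\infty$. For $\rho\le\tau/4$, the local sublevel set
\[
K(x,\alpha,\rho)=\{z\in S\cap\ball(x,\rho):f(z)\le\alpha\}
\]
is compact and convex.

\subsection{Geometry at small scales}

Fix a base point $x$. For short vectors $u,v\in T_x\cM$ and $t\in[0,1]$, let $\mu_t(u,v)$ be the image under $\Log_x$ of the point at time $t$ on the geodesic from $\Exp_xu$ to $\Exp_xv$. Note that $\mu_t(0,v)=tv$. The following standard estimates are derived in Appendix~\ref{app:jacobi}.

\begin{lemma}\label{lem:geom}
There is a constant $C_0\ge100$ such that the following holds under Assumption~\ref{ass:geom}. Let $0<\delta\le1/(100d)$ and $0<r\le\tau\sqrt\delta/C_0$. Let $x,y,z$ have mutual distances at most $20r$, and let $u,v\in T_x\cM$ have norm at most $20r$.
\begin{enumerate}
\item[(i)] The derivative of $\Log_y\circ\Exp_x$ at $u$ is within $\delta$ of $\mathsf P_{xy}$. The Jacobian determinant of $\Exp_x$ at $u$ lies in $[0.98,1.02]$.
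\item[(ii)] $\|\partial_u\mu_t(u,v)-(1-t)I\|\le(1-t)\delta$ and $\|\partial_v\mu_t(u,v)-tI\|\le t\delta$.
\item[(iii)] $\|\Log_xz-\Log_xy-\mathsf P_{yx}\Log_yz\|\le\delta\dist(x,y)$.
\end{enumerate}
\end{lemma}

Once $\delta$ and $r$ are fixed, a compact convex set is called \emph{small} if its diameter is at most $4r$. If $K$ is small and $x\in K$, then $\Log_xK$ is star-shaped about $0$ and closed under $\mu_t$. It need not be convex.

\subsection{The algorithm}\label{sec:alg}

We use the parameters
\begin{equation}\label{eq:params}
\eta=\frac1{12d},\quad \zeta=\frac{\eta}{72d},\quad \delta=\frac{\zeta}{20d^2},\quad
r=\min\Big\{r_0,\frac{\tau\sqrt\delta}{C_0}\Big\},
\end{equation}
\[
\Lambda=(64d^3)^d,\qquad R=\Lambda^{4d^2+4},\qquad N=\big\lceil\Lambda^6(4R)^d/\zeta\big\rceil .
\]

\paragraph{Crosses}
A \emph{cross} $X$ consists of a center $y\in\cM$, points $q_j^\pm\in\ball(y,6r)$ and lengths $s_j>0$, for $j=1,\dots,d$, such that for some orthonormal basis $(e_j)$ of $T_y\cM$,
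\[
\|\Log_yq_j^\pm\mp s_je_j\|\le\eta s_j .
\]
Its \emph{size} is $|X|=\prod_js_j$. We write $X\subseteq K$ if all its $2d+1$ points lie in $K$. It determines the ellipsoid
\[
E(X)=\Big\{\sum_jt_j\Log_yq_j^+:\|t\|\le R\Big\}\subset T_y\cM .
\]
The matrix with columns $\Log_yq_j^+/s_j$ is within $\eta\sqrt d\le1/2$ of an orthogonal matrix. Hence
\begin{equation}\label{eq:det}
2^{-d}|X|\le|\det(\Log_yq_1^+,\dots,\Log_yq_d^+)|\le2^d|X| .
\end{equation}

\paragraph{Candidates}
Fix a $(\zeta/2)$-net of the orthogonal group in operator norm, of cardinality $2^{O(d^3)}$. Applying it to one orthonormal basis of $T_y\cM$ gives a finite family of ordered orthonormal bases. For each basis $(e_j)$ in this family, write $u_j$ for the coordinates of $u$ and put
\[
w_j=\max\{u_j:u\in E(X),\ u_1=\dots=u_{j-1}=0\},\qquad h_j=w_j/N .
\]
If $E(X)$ is written as the image of the unit ball under a lower triangular matrix with positive diagonal, the $w_j$ are the diagonal entries. So~\eqref{eq:det} gives
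\begin{equation}\label{eq:widths}
\textstyle\prod_jw_j\le(2R)^d|X| .
\end{equation}
The \emph{grid} of this basis consists of all $u\in E(X)$ with $\|u\|\le3r$ and $u_j\in h_j\mathbb Z$ for every $j$. Given $u_1,\dots,u_{j-1}$, the coordinate $u_j$ ranges over an interval of length at most $2w_j$. The grid therefore has at most $(2N+1)^d$ points, and they can be listed one coordinate at a time.

A \emph{candidate} of $X$ is given by points $p,p_j^\pm$ of one grid and lengths $s_j\in\{h_j,2h_j,\dots,Nh_j\}$ with
\begin{equation}\label{eq:candidate}
\|p_j^\pm-p\mp s_je_j\|\le\eta s_j/2 .
\end{equation}
By Lemma~\ref{lem:geom}(i), the points $\Exp_yp_j^\pm$ form a cross with center $\Exp_yp$ and lengths $s_j$, for the transported basis. We identify the candidate with this cross.

\paragraph{Iteration}
Start from $x_0$ and the cross $X_0$ with center $x_0$, points $\Exp_{x_0}(\pm re_j)$ and lengths $r$. Given $(x_k,X_k)$, proceed as follows.
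\begin{enumerate}
\item Evaluate $f$ on the exponential images of all the grids of $X_k$.
\item Among the candidates of $X_k$ that lie in $S\cap\ball(x_k,r)$ and have size at least $|X_k|/\Lambda^3$, choose one on which the maximum of $f$ is smallest. Let $\alpha_{k+1}$ be that maximum and $x_{k+1}$ its center.
\item Let $X_{k+1}$ be a candidate of $X_k$ of largest size among those that lie in $K(x_{k+1},\alpha_{k+1},r)$.
\end{enumerate}

\section{Main results}\label{sec:main}

\subsection{A Riemannian John theorem}

\begin{theorem}\label{thm:john}
Let Assumption~\ref{ass:geom} hold, and let $K\subseteq\cM$ be compact and convex with nonempty interior. There are a point $y\in K$ and an ellipsoid $E\subset T_y\cM$ such that
\[
\Exp_y(E)\subseteq K\subseteq\Exp_y(\lambda E),\qquad \lambda=(2d)^{Cd}\Big(1+\frac{\diam K}{\tau}\Big).
\]
\end{theorem}

\noindent{\bf Remark} No derivative of the curvature enters the bound. The theorem does not follow from perturbing the Euclidean statement, because the shortest axis of $E$ may be far smaller than the distortion of normal coordinates on $K$.

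\subsection{Linear convergence}

\begin{theorem}[Linear rate without a condition number]\label{thm:rate}
Under Assumptions~\ref{ass:geom} and~\ref{ass:convex}, the algorithm of Section~\ref{sec:alg} is well defined and satisfies
\[
f(x_k)-f_\star\le\Big(1-\frac r{2D}\Big)^k\big(\max_Sf-f_\star\big),\qquad r\ge\min\Big\{r_0,\frac{\tau}{Cd^2}\Big\}.
\]
Each iteration uses $2^{O(d^7)}$ evaluations of $f$, evaluations of $\Exp$ and $\Log$ over distances less than $\tau$, and real arithmetic operations, square roots included.
\end{theorem}

\noindent{\bf Remark} Operations are counted with tangent vectors stored in orthonormal coordinates. When $S$ is a convex ball of radius $\rho$, as in~\cite{CMB}, relative accuracy $\eps$ takes $O(d^2(1+\rho/\tau)\log(1/\eps))$ iterations. The dependence on $\eps$ is optimal already on the real line~\cite{NY}. The cost of an iteration is far too large for practical use, and we have not tried to optimize it.

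\subsection{A lower bound without geodesics}

A \emph{local method} may query $f$ or $F$ at any point of the ambient space, feasible or not. It receives the germ of that function at the point, and hence its value and all derivatives that exist. Computation between queries is unrestricted. This includes SQP with any line search and any Hessian approximation.

The hard instances have $F(x)=x_3-g(x_1)$ on $\R^3$, where $g$ is smooth and within $1/10$ of $x_1^2/2$ in $C^2$ norm. The domain is $S=\{x\in\cM:|x_1|\le1,\ |x_2|\le2\}$. The objective is a $1$-Lipschitz function of $(x_1,x_2)$, defined for $|x_1|\le1$, which is geodesically convex on $S$ with values in $[0,1]$ there. Each such $\cM$ is isometric to $\R^2$, and our assumptions hold with $\tau=r_0=1$ and $D=5$.

\begin{theorem}\label{thm:lower}
Let $\eps>0$ be small enough and $L=\log_2(1/\eps)$. Suppose that on every instance of this form, a deterministic local method makes at most $2^{L^{1/4}}$ queries in total and returns $\hat x$ with $f(\hat x)\le f_\star+\eps$. Then on some instance it makes at least $cL\log L$ queries to $f$. In particular, every deterministic local method needs $\Omega(L\log L)$ queries in total.
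\end{theorem}

\noindent{\bf Remark} One query to $F$ computes the map $x\mapsto(x_1,x_2,g(x_1))$, which gives an exact retraction. So the obstruction is not infeasibility. It is that geodesics depend on the arc length of the graph of $g$, which local evaluations do not determine.

\section{Proof of Theorem~\ref{thm:john}}\label{sec:john}

\subsection{The convex hull in a tangent space}

The next two lemmas hold for any $\delta,r$ allowed in Lemma~\ref{lem:geom}. The first says that $\Log_xK$ is close to its convex hull at every scale around the origin.

\begin{lemma}\label{lem:hull}
Let $K\subseteq\ball(x,8r)$ be nonempty, compact and convex. For every $u\in\conv\Log_xK$ there is $w\in\Log_xK$ with $\|u-w\|\le4\delta\|u\|$.
\end{lemma}

\begin{proof}
Let $y=\Exp_xu$ and let $p$ be a point of $K$ nearest to $y$. Put $w=\Log_xp$ and $\xi=\mathsf P_{px}\Log_py$. By convexity and the first variation formula, $\langle\Log_py,\Log_pz\rangle\le0$ for all $z\in K$. Lemma~\ref{lem:geom}(iii) turns this into
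\[
\langle\xi,\Log_xz-w\rangle\le\delta\|\xi\|\|w\|\qquad(z\in K).
\]
Taking convex combinations gives $\langle\xi,u-w\rangle\le\delta\|\xi\|\|w\|$. Lemma~\ref{lem:geom}(iii) also gives $\|u-w-\xi\|\le\delta\|w\|$. Together these imply $\|\xi\|\le2\delta\|w\|$, so
\[
\|u-w\|\le3\delta\|w\|\le3\delta(\|u\|+\|u-w\|).
\]
Rearranging proves the claim.
\end{proof}

We use two classical facts about a convex body $H\subset\R^d$. If its centroid is $0$, then $-H\subseteq dH$~\cite{Sch}. If $H=-H$, some ellipsoid $E_0$ satisfies $E_0\subseteq H\subseteq\sqrt d\,E_0$~\cite{John}.

\begin{lemma}\label{lem:center}
Let $K$ be small with $\vol K>0$. There are $y\in K$, an ellipsoid $E_0\subset T_y\cM$ with semi-axes $\sigma_je_j$, where $\sigma_1\ge\dots\ge\sigma_d>0$, and vectors $v_j^\pm\in\Log_yK$ such that
\[
\Log_yK\subseteq d^{3/2}E_0,\qquad \|v_j^\pm\mp\sigma_je_j\|\le4\delta\sigma_j .
\]
\end{lemma}

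\begin{proof}
Let $B\supseteq K$ be a ball of radius $4r$. For $y\in B$, the set $H_y=\conv\Log_yK$ is a convex body that depends continuously on $y$. Its centroid is thus a continuous vector field on $B$. On $\partial B$ the outward component of this field is nonpositive, since the same is true of each $\Log_yz$ with $z\in B$. By Brouwer's theorem the field vanishes at some $y\in B$. Lemma~\ref{lem:hull} with $u=0$ shows that $y\in K$.

Now $H_y\subseteq d\,(H_y\cap-H_y)$, so some ellipsoid satisfies $E_0\subseteq H_y\subseteq d^{3/2}E_0$. Apply Lemma~\ref{lem:hull} to the vectors $\pm\sigma_je_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:john}}

In this proof only, take $\theta=1/(8d^{3/2})$, $\delta=\theta^d/48$ and $r=\tau\sqrt\delta/C_0$.

\paragraph{Step 1: Small sets.}
Suppose $K$ is small, and apply Lemma~\ref{lem:center}. We work in $T_y\cM$ with the basis $(e_j)$. For $t\in[0,1]$ put $v_j(\pm t)=tv_j^\pm$, which lies in $\Log_yK$. Define continuous maps from $[-1,1]^d$ to $\Log_yK$ by
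\[
\Phi_0=0,\qquad\Phi_j=\mu_\theta\big(v_j(t_j),\Phi_{j-1}\big).
\]
Since $\mu_\theta(0,\Phi_{j-1})=\theta\Phi_{j-1}$ exactly, Lemma~\ref{lem:geom}(ii) gives
\begin{equation}\label{eq:step}
\|\Phi_j-\theta\Phi_{j-1}-(1-\theta)t_j\sigma_je_j\|\le6\delta\sigma_j .
\end{equation}

Fix a coordinate $i$. For $j<i$ the error bound in~\eqref{eq:step} may be much larger than $\sigma_i$, and we do not use it. Instead we use that $\Phi_{i-1}$ lies in $\Log_yK\subseteq d^{3/2}E_0$, so that $\theta|(\Phi_{i-1})_i|\le\sigma_i/8$. Applying~\eqref{eq:step} for $j\ge i$, where $\sigma_j\le\sigma_i$, yields
\[
\big|(\Phi_d)_i-\theta^{d-i}(1-\theta)t_i\sigma_i\big|\le\tfrac18\theta^{d-i}\sigma_i+12\delta\sigma_i\le\tfrac38\theta^{d-i}\sigma_i .
\]
As $1-\theta\ge7/8$, we get $\pm(\Phi_d)_i\ge\theta^d\sigma_i/2$ on the face $t_i=\pm1$.

The Poincar\'e--Miranda theorem~\cite{Kul} states that a continuous map $[-1,1]^d\to\R^d$ has a zero if, for every $i$, its $i$th coordinate is nonpositive on the face $t_i=-1$ and nonnegative on the face $t_i=1$. It applies to $\Phi_d-u$ for each $u\in E:=(\theta^d/2)E_0$. Therefore
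\begin{equation}\label{eq:smalljohn}
E\subseteq\Log_yK\subseteq\lambda_0E,\qquad\lambda_0=2d^{3/2}\theta^{-d}.
\end{equation}

\paragraph{Step 2: General sets.}
Let $x$ be an interior point of $K$, and apply~\eqref{eq:smalljohn} to $K_0=K\cap\ball(x,r)$. Put $u=\Log_yx$. Then $-u/\lambda_0\in E$, so $\Exp_y(-u/\lambda_0)\in K_0$. This point is at distance $(1+1/\lambda_0)\|u\|$ from $x$. Hence $\|u\|\le r\lambda_0/(1+\lambda_0)$, and $\ball(y,r/(1+\lambda_0))\subseteq\ball(x,r)$.

Every $z\in K$ is the endpoint of a geodesic $t\mapsto\Exp_y(tv)$, $t\in[0,1]$, that stays in $K$ and has $\|v\|\le\diam K$. It stays in $K_0$ as long as $t\|v\|\le r/(1+\lambda_0)$. Thus
\[
v\in\lambda_0\max\{1,(1+\lambda_0)\diam K/r\}\,E .
\]
Both $\lambda_0$ and $\tau/r$ are $(2d)^{O(d)}$, which proves the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}

We return to the parameters~\eqref{eq:params}. The center in Theorem~\ref{thm:john} comes from a fixed point argument, which the algorithm cannot carry out. Crosses replace it. Lemma~\ref{lem:outer} shows that any cross of nearly maximal size certifies an outer ellipsoid. Lemma~\ref{lem:find} shows that the grids of that ellipsoid contain the next such cross, with no loss of quality.

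\subsection{Crosses and volume}

\begin{lemma}\label{lem:cube}
Let $K$ be small, $y\in K$ and $v_1,\dots,v_d\in\Log_yK$.
\begin{enumerate}
\item[(i)] There is a $C^1$ map $\Phi:[0,1]^d\to\Log_yK$ with $\|\partial_j\Phi-v_j/d\|\le2\delta\|v_j\|$ for all $j$.
\item[(ii)] Let $U$ be a matrix with unit columns $U_j$ and $\|U^{-1}\|\le3\sqrt d$. If $s_j>0$ and $\|v_j-s_jU_j\|\le\eta s_j$ for all $j$, then $\vol K\ge\Lambda^{-1}\prod_js_j$.
\end{enumerate}
In particular, $\vol K\ge|X|/\Lambda$ for every cross $X\subseteq K$.
\end{lemma}

\begin{proof}
(i) Put $\Phi_1=t_1v_1$, $\Phi_j=\mu_{1/j}(\Phi_{j-1},t_jv_j)$ and $\Phi=\Phi_d$. By Lemma~\ref{lem:geom}(ii), $\partial_j\Phi$ is $v_j/d$ multiplied by at most $d$ matrices, each within $\delta$ of $I$. Their product is within $(1+\delta)^d-1\le2d\delta$ of $I$.

(ii) Rescale the domain of $\Phi$ to $\prod_j[0,s_j/d]$. The $j$th partial derivative is then within $\eta+3d\delta\le2\eta$ of $U_j$. So the derivative is within $2\eta\sqrt d=1/(6\sqrt d)$ of $U$, whose singular values are at least $1/(3\sqrt d)$. The map is therefore injective, with Jacobian determinant at least $(6\sqrt d)^{-d}$ in absolute value. By Lemma~\ref{lem:geom}(i), $\vol K\ge\frac12(6d^{3/2})^{-d}\prod_js_j$.
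\end{proof}

\begin{lemma}[A large cross gives an outer ellipsoid]\label{lem:outer}
Let $K$ be small, and let $X\subseteq K$ be a cross with center $y$ and $\vol K\le\Lambda^2|X|$. Then $\Log_yK\subseteq E(X)$.
\end{lemma}

\begin{proof}
Put $H=\conv\Log_yK$ and $v_j^\pm=\Log_yq_j^\pm$. Use coordinates in the basis $(e_j)$ of the cross.

\emph{A length bound.} Let $0\ne u\in H$, and let $u_k$ be a coordinate of largest absolute value. We claim that
\begin{equation}\label{eq:length}
\|u\|\le\Lambda^3s_k .
\end{equation}
Let $U$ be the identity matrix with its $k$th column replaced by $u/\|u\|$. Since $|u_k|\ge\|u\|/\sqrt d$, we have $\|U^{-1}\|\le1+\sqrt{2d}\le3\sqrt d$. Lemma~\ref{lem:hull} provides $w\in\Log_yK$ with $\|w-u\|\le\eta\|u\|$. Lemma~\ref{lem:cube}(ii), applied to $w$ and the $v_j^+$ with $j\neq k$, gives $\vol K\ge\Lambda^{-1}|X|\,\|u\|/s_k$. This proves~\eqref{eq:length}.

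\emph{The hull is nearly symmetric.} Given $u\in H$, we cancel it greedily with arms of the cross. Put $u^0=u$ and $a_0=1$. If $u^i\ne0$, let $k$ index its largest coordinate in absolute value, and set
\[
\lambda_i=|u^i_k|/s_k,\qquad u^{i+1}=u^i+\lambda_iv_k^{\pm},\qquad a_{i+1}=a_i+\lambda_i,
\]
with the sign opposite to that of $u_k^i$. By convexity, $u^i\in a_iH$ for all $i$. Moreover,
\[
\|u^{i+1}\|\le\big(\sqrt{1-1/d}+\eta\big)\|u^i\|\le\Big(1-\frac1{3d}\Big)\|u^i\| .
\]
Suppose the index $k$ is first used at step $i$. By this decay and by~\eqref{eq:length} applied to $u^i/a_i$, the coefficients of all the steps that use $k$ sum to at most
\[
3d\|u^i\|/s_k\le3d\Lambda^3a_i .
\]
Order the indices by first use. Let $A_l$ be one plus the total coefficient of the first $l$ indices. When the next index is first used, $a_i\le A_l$. Hence $A_{l+1}\le(1+3d\Lambda^3)A_l$, and $\sum_i\lambda_i\le\Lambda^{4d}$.

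The sequence $u^i$ reaches or tends to $0$, and $H$ is closed and contains $0$. So $-u\in\Lambda^{4d}H$. As $u$ was arbitrary, $H\subseteq\Lambda^{4d}(H\cap-H)$.

\emph{Conclusion.} Some ellipsoid $E_0$, with semi-axis lengths $\sigma_j$, now satisfies $E_0\subseteq H\subseteq\sqrt d\,\Lambda^{4d}E_0$. Lemmas~\ref{lem:hull} and~\ref{lem:cube}(ii), applied to its semi-axes, give $\prod_j\sigma_j\le\Lambda\vol K\le\Lambda^3|X|$. So any $d$ vectors of $H$ have determinant at most $d^{d/2}\Lambda^{4d^2+3}|X|$ in absolute value. By Cramer's rule and~\eqref{eq:det}, each $u\in H$ equals $\sum_jt_jv_j^+$ with
\[
\|t\|\le\sqrt d\,(2\sqrt d)^d\Lambda^{4d^2+3}\le R .\qedhere
\]
\end{proof}

\begin{lemma}[The grids contain a large cross]\label{lem:find}
Let $X$ be a cross with center $y$. Let $K\subseteq\ball(y,3r)$ be small, with $\Log_yK\subseteq E(X)$ and $\vol K\ge|X|/\Lambda^5$. Then some candidate $Y$ of $X$ satisfies $Y\subseteq K$ and $|Y|\ge\vol K/\Lambda$.
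\end{lemma}

\begin{proof}
\emph{A distorted box in $K$.} Apply Lemma~\ref{lem:center} to $K$, and call the resulting center $z$ and semi-axes $\sigma_j\tilde e_j$. Put $a_j=\sigma_j/(2d)$, so that $a_1\ge\dots\ge a_d$. Since $\vol K\le2(2d^{3/2})^d\prod_j\sigma_j$, we have
\begin{equation}\label{eq:box}
\textstyle\prod_j(a_j/8)\ge\vol K/\Lambda .
\end{equation}
Choose a basis $(e_j)$ from the net within $\zeta/2$ of $(\mathsf P_{zy}\tilde e_j)$, and use it to identify $T_y\cM$ with $\R^d$.

Take the map of Lemma~\ref{lem:cube}(i) for the vectors $v_j^+$ at $z$. Rescale its domain to $Q=\prod_j[-a_j,a_j]$ and compose it with $\Log_y\circ\Exp_z$. This gives a map $\Psi:Q\to\Log_yK$. By Lemma~\ref{lem:geom}(i), $\partial_j\Psi$ is within $9d\delta$ of $\mathsf P_{zy}\tilde e_j$. As $9d^{3/2}\delta\le\zeta/2$, the map $\Psi-\mathrm{id}$ is $\zeta$-Lipschitz.

Extend $\Psi-\mathrm{id}$ to $\R^d$ by composing it with the projection onto $Q$. Then $\Psi$ is a bijection of $\R^d$. Its inverse $G$ is such that $G-\mathrm{id}$ is $2\zeta$-Lipschitz, and $G(u)\in Q$ implies $u\in\Log_yK$.

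\emph{Choosing coordinates one at a time.} By the contraction principle, every $(u_1,\dots,u_j)$ has a unique \emph{completion} $u\in\R^d$ with $G_i(u)=0$ for all $i>j$. The added coordinates are a $4\zeta$-Lipschitz function of the given ones.

Start from $u^0=\Psi(0)$. At step $j=1,\dots,d$, choose any $b_j$ with $|b_j|\le a_j/2$, and let $u^j$ be the completion of
\[
(u^{j-1}_1,\dots,u^{j-1}_{j-1},\ u^{j-1}_j+b_j).
\]
The choice $b_j=0$ would give $u^{j-1}$, so $\|u^j-u^{j-1}\|\le2|b_j|$. The coordinate $G_i$ vanishes before step $i$. It changes by at most $(1+4\zeta)|b_i|$ at step $i$, and by at most $4\zeta|b_j|$ at each step $j>i$. The $a_j$ are nonincreasing, so
\[
|G_i(u^d)|\le(1+4d\zeta)a_i/2\le a_i .
\]
Thus every outcome $u^d$ of this procedure lies in $\Log_yK$.

\emph{The grid is fine enough.} The choices $b_j=\pm a_j/2$, after identical earlier steps, give two points of $E(X)$ that agree in the first $j-1$ coordinates and differ by $a_j$ in the $j$th. Half their difference lies in $E(X)$, so $a_j\le2w_j$ for all $j$. By~\eqref{eq:widths} and~\eqref{eq:box}, $\prod_j(a_j/w_j)\ge\Lambda^{-6}(2R)^{-d}$. Each factor is therefore at least $\Lambda^{-6}(4R)^{-d}$, and so $h_j\le\zeta a_j$.

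\emph{The candidate.} Run the procedure with $|b_j|\le h_j$ chosen so that the $j$th coordinate lands in $h_j\mathbb Z$. This gives a grid point $p$. Let $s_j$ be a multiple of $h_j$ in $[a_j/8,a_j/4]$, and note that $s_j\le w_j=Nh_j$. To define $p_j^\pm$, repeat the first $j-1$ steps used for $p$, replace $b_j$ by $b_j\pm s_j$, and then round each later coordinate to the grid with $|b_i|\le h_i$.

After step $j$, the two runs differ by $\pm s_je_j$ up to an error $4\zeta s_j$. Each later step $i$ moves each run by at most $2h_i\le2\zeta a_j\le16\zeta s_j$. Hence
\[
\|p_j^\pm-p\mp s_je_j\|\le36d\zeta s_j=\eta s_j/2,
\]
which is~\eqref{eq:candidate}. The candidate lies in $K$, and~\eqref{eq:box} bounds its size from below.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Put $\alpha_0=\max_Sf$, a number the algorithm does not use, and $K_k=K(x_k,\alpha_k,r)$. We prove by induction that
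\begin{equation}\label{eq:invariant}
x_k\in K_k,\qquad X_k\subseteq K_k,\qquad\vol K_k\le\Lambda|X_k| .
\end{equation}
For $k=0$ this holds because $\vol\ball(x_0,r)\le2(2r)^d\le\Lambda r^d$.

By Lemma~\ref{lem:geom}(i), contracting a small set by the factor $1/2$ along geodesics toward one of its points keeps at least a fraction $2^{-d-1}\ge1/\Lambda$ of its volume. In particular,
\begin{equation}\label{eq:doubling}
\vol K(x,\alpha,2r)\le\Lambda\vol K(x,\alpha,r)\qquad\text{whenever }f(x)\le\alpha .
\end{equation}

\paragraph{Step 1: The search region.}
Let $K^+=K(x_k,\alpha_k,2r)$ and let $y$ be the center of $X_k$. Then $K^+$ is small and lies in $\ball(y,3r)$. By~\eqref{eq:invariant} and~\eqref{eq:doubling}, $\vol K^+\le\Lambda^2|X_k|$, so Lemma~\ref{lem:outer} gives $\Log_yK^+\subseteq E(X_k)$. Lemma~\ref{lem:find} therefore applies to every compact convex subset of $K^+$ of volume at least $|X_k|/\Lambda^5$.

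\paragraph{Step 2: Descent.}
Note that $r\le D$. Let $z$ be the point at time $r/D$ on the geodesic from $x_k$ to $x_\star$ given by Assumption~\ref{ass:convex}. Then $z\in K_k$ and $f(z)\le\alpha_k-(r/D)(\alpha_k-f_\star)$. Set
\[
\beta=\alpha_k-\frac r{2D}(\alpha_k-f_\star).
\]
The midpoint of $z$ and any point of $K_k$ lies in $K(x_k,\beta,r)$. With Lemma~\ref{lem:cube}, this gives
\[
\vol K(x_k,\beta,r)\ge\vol K_k/\Lambda\ge|X_k|/\Lambda^2 .
\]
By Lemma~\ref{lem:find}, this set contains a candidate of size at least $|X_k|/\Lambda^3$. So the second step of the iteration is well defined, and
\begin{equation}\label{eq:descent}
\alpha_{k+1}-f_\star\le\beta-f_\star=\Big(1-\frac r{2D}\Big)(\alpha_k-f_\star).
\end{equation}

\paragraph{Step 3: Restoring the invariant.}
Clearly $x_{k+1}\in K_{k+1}\subseteq K^+$. The candidate chosen in the second step lies in $K(x_{k+1},\alpha_{k+1},2r)$. Lemma~\ref{lem:cube} and~\eqref{eq:doubling} then give $\vol K_{k+1}\ge|X_k|/\Lambda^5$. By Lemma~\ref{lem:find}, $K_{k+1}$ contains a candidate of size at least $\vol K_{k+1}/\Lambda$. So the third step is well defined, and~\eqref{eq:invariant} holds for $k+1$. The rate follows from~\eqref{eq:descent} and $f(x_k)\le\alpha_k$.

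\paragraph{Step 4: Cost.}
We have $\log N=O(d^4\log(2d))$. So the grids contain $2^{O(d^5\log(2d))}$ points in total. The candidates are found by testing all tuples of $2d+1$ grid points and $d$ lengths, of which there are $2^{O(d^7)}$. Each membership test in a ball takes one evaluation of $\Log$. Finally, $\delta=\Theta(d^{-4})$ gives the stated bound on $r$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The objective will have a narrow valley along a geodesic. An adversary moves the valley by changing the arc length between queried points. The method must locate the valley again each time it wants to learn where along it the minimizer lies. In this section $x_1,x_2,x_3$ denote coordinates.

\subsection{A family of instances}

Put
\[
s(x_1)=-1+\int_{-1}^{x_1}\sqrt{1+g'(t)^2}\,dt,\qquad u=x_2-s(x_1).
\]
Then $(s,x_2)$ are isometric coordinates on $\cM$, the set $S$ is a rectangle in them, and $u$ is affine. We have $|s''/s'|=|g'g''|/(1+g'^2)\le0.6$. So a function $\psi(x_1)$ is geodesically convex whenever $\psi''\ge0.6|\psi'|$.

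Let $J=\lfloor L/8\rfloor$. The objective is the maximum of two kinds of pieces. The \emph{valley pieces} are
\[
P_i=4^{-i}\big(|u-\varphi_i(x_1)|-4^{-i}(2-x_1^2)\big),\qquad \|\varphi_i\|_{C^2}\le4^{-i}/4,\qquad i=1,\dots,J .
\]
For an interval $I$, let $I'$ denote its middle half. The \emph{floor pieces} come from finitely many closed intervals $I_0,I_1,\dots\subset[-1,1]$ with $I_{t+1}\subseteq I_t'$:
\[
H_t=\omega_t\big(e^{\dist(x_1,I_t')}-1\big),\qquad\omega_0=16^{-J}/4,\qquad\omega_{t+1}=\omega_t|I_t|/32 .
\]
All pieces are geodesically convex on $S$, because $\pm\varphi_i+4^{-i}x_1^2$ and $e^{\pm x_1}$ satisfy the criterion above. They are $1$-Lipschitz, and at most $1$ on $S$. Moreover,
\[
4^{-i}\big(|u|-3\cdot4^{-i}\big)\le P_i<4^{-i}|u|,\qquad0\le H_t\le7\omega_t .
\]
So $f_\star=0$, attained where $u=0$ and $x_1$ lies in the last $I_t'$. These bounds have two further consequences at any point with $|x_1|\le1$.
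\begin{enumerate}
\item[(a)] If $|u|\ge6\cdot4^{-j}$ for some $1\le j\le J$, then $P_j\ge4^{-j}|u|/2\ge3\cdot16^{-J}$. So $P_j$ strictly exceeds every $P_i$ with $i>j$ and every floor piece.
\item[(b)] If $x_1\notin I_t$, then $H_t\ge\omega_t|I_t|/4$. So $H_t$ strictly exceeds every later floor piece.
\end{enumerate}

\begin{lemma}[Moving the valley]\label{lem:shift}
Let $\|g-x_1^2/2\|_{C^2}\le1/10$, $[a,b]\subseteq[-1/2,1/2]$, $0<\ell\le1$ and $0<\lambda\le\ell^3/C_1$. One can modify $g$ smoothly on a compact subset of $(a-\ell/2,a)\cup(b,b+\ell/2)$ so that $s$ increases by exactly $\lambda$ near $[a,b]$ and is unchanged outside $(a-\ell/2,b+\ell/2)$. The changes in $g$ and $s$ have $C^2$ norm at most $C_1\lambda/\ell^3$.
\end{lemma}

\begin{proof}
In either of the two intervals take a bump $\chi\ge0$ with $\int\chi\ge c\ell$ and $|\chi^{(k)}|\le C\ell^{-k}$ for $k\le2$. Let $A(t)$ be the arc length of the graph of $g+t\chi$ over that interval. Integration by parts gives
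\[
A'(t)=-\int\frac{\chi\,(g''+t\chi'')}{\big(1+(g'+t\chi')^2\big)^{3/2}} .
\]
Since $g''\ge0.9$, there is an absolute $c'>0$ with $A'(t)\le-c'\ell$ for $|t|\le c'\ell^2$. So we can add length $\lambda$ on the left, and remove length $\lambda$ on the right, with $|t|\le\lambda/(c'\ell)$. This changes $g$ by $O(\lambda/\ell^3)$ in $C^2$. The same bound holds for $s$, because $s'$ and $s''$ are Lipschitz functions of $(g',g'')$ on bounded sets.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Count the output as one more query to $f$. Put $\nu_0=\lceil L^{1/4}\rceil+1$, so that there are at most $T=2^{\nu_0}$ queries. The \emph{position} of a query is its first coordinate. Queries with $|x_1|>1$ reveal nothing that we will change, and we ignore them.

\paragraph{Step 1: The adversary.}
Start with $g=x_1^2/2$ and $\varphi_i=0$. The adversary works in epochs with parameters $\nu=\nu_0,2\nu_0,4\nu_0,\dots$, all of which satisfy $8^\nu>6(T+1)$. The most recent interval $I_t$ is called \emph{current}.

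An epoch begins by choosing an interval $Z$ of length $3\cdot64^{-\nu}$ that contains no earlier position and lies in the middle half of the current interval. In the first epoch, $Z$ is centered at $0$. The middle third of $Z$ is appended as the new current interval. Put $\ell=64^{-2\nu}$, and let $\Delta$ be the least integer with
\[
4^\Delta\ge140\,C_1T/\ell^3 .
\]
Then $\Delta\le C_2\nu$.

Join two queries, of either kind, when their positions differ by at most $\ell$. Call the connected components \emph{clusters}. Each has diameter at most $T\ell$. A query to $F$ is answered from the present instance. When a query to $f$ arrives, let $k$ be the number of queries to $f$ in its cluster, itself included. Before answering, the adversary acts as follows.
\begin{itemize}
\item If the cluster lies in $Z$ and $k\Delta\le J$, the query is \emph{protected at depth $k\Delta$}. If $|u|<7\cdot4^{-k\Delta}$ there, apply Lemma~\ref{lem:shift} to the smallest interval containing the cluster, with $\lambda=14\cdot4^{-k\Delta}$. Subtract the resulting change in $s$ from each $\varphi_i$ with $i\le(k-1)\Delta$, so that these pieces $P_i$ stay the same. In either case, $|u|\ge7\cdot4^{-k\Delta}$ at the query afterwards.
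\item Otherwise the query is \emph{exposed}. If its position lies in the current interval $I$, it triggers a \emph{cut}. The first or the last quarter of $I'$, whichever is farther from the position, is appended as the new current interval. It has length $|I|/8$ and is at distance at least $|I|/8$ from the position.
\end{itemize}
The epoch ends after $\nu$ cuts. The current interval then has length $8^\nu\ell>6(T+1)\ell$, so its middle half has room for the next $Z$.

\paragraph{Step 2: Consistency.}
A shift made for a query with count $k$ changes $g$ and $s$ by at most $4^{-(k-1)\Delta}/(10T)$ in $C^2$. There are at most $T$ shifts, so $g$ and the $\varphi_i$ remain within their bounds. No shift changes $g$ near an earlier position, so all answers about $F$ stay valid.

A shift changes nothing near earlier queries outside its cluster. The earlier queries to $f$ inside the cluster belong to the same epoch, and were protected at depths at most $(k-1)\Delta$. So at a query protected at depth $j$, all later shifts together change $u$ by at most $4^{-j}/10$, and they leave $P_1,\dots,P_j$ unchanged nearby. By (a), neither these shifts nor new floor pieces alter the germ of $f$ there.

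An exposed query is never affected by a later shift. Once processed, it lies outside the current interval, so by (b) later floor pieces do not alter its germ. Thus all answers agree with the final instance.

\paragraph{Step 3: Counting.}
A query that triggers a cut lies in the middle third of $Z$. Since $T\ell\le64^{-\nu}$, its cluster lies in $Z$. As the query is exposed, that cluster contains more than $J/\Delta$ queries to $f$, all from the present epoch. Two triggers in one epoch are at least $8^\nu\ell>2T\ell$ apart, so their clusters are disjoint. A completed epoch therefore contains at least
\[
\nu J/\Delta\ge J/C_2
\]
queries to $f$.

For large $L$, at least $(\log_2L)/13$ epochs have $\nu\le L^{1/3}$. If $c$ is small enough and the method makes fewer than $cL\log L$ queries to $f$, it does not complete all of them. Then only $O(L^{1/3})$ intervals are created, each of length at least $2^{-O(L^{1/3})}$. By (a) and (b), the value of $f$ at every query to $f$, the output included, is at least
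\[
16^{-J}\,2^{-O(L^{2/3})}\ge2^{-L/2-O(L^{2/3})}>\eps .
\]
Since $f_\star=0$, the method fails on the final instance.\hfill$\square$

\section{Example}\label{sec:example}

A cylinder already shows why Theorem~\ref{thm:john} needs geodesic coordinates.

\begin{example}[A strip around a helix]
Let $F(x)=x_1^2+x_3^2-1$ on $\R^3$. For $0<\omega<1/4$, consider
\[
K_\omega=\{(\sin a,\ b,\ \cos a):|a|\le1/4,\ |b-a|\le\omega\}.
\]
In the isometric coordinates $(a,b)$ this is a parallelogram. So at its center, $\Log K_\omega$ lies between two ellipses with ratio $\sqrt2$, for every $\omega$.

SQP works in ambient linear coordinates, in which the tangential part of a displacement is its orthogonal projection on $\ker\nabla F$. At a point of $K_\omega$ with angle $a_0$, this projection sends $K_\omega$ to a translate of
\[
\{(\sin(a-a_0),\ b):|a|\le1/4,\ |b-a|\le\omega\}.
\]
This set has area $O(\omega)$. It also contains a curved arc that does not depend on $\omega$, so the area of its convex hull is bounded below by an absolute constant. Any pair of homothetic ellipses sandwiching it has ratio $\Omega(\omega^{-1/2})$. In these coordinates, no quadratic form describes $K_\omega$ uniformly as $\omega\to0$.
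\end{example}

\section{Conclusion}

Under bounded geometry, convex sets look like ellipsoids in suitable geodesic coordinates. As a result, geodesically convex problems of fixed dimension can be solved at a linear rate that involves no condition number. Deterministic methods that only evaluate the constraint cannot match this, so the agreement between SQP and Riemannian gradient methods found in~\cite{BM} does not extend to optimal methods. We have not determined the best dependence on $d$ in Theorems~\ref{thm:john} and~\ref{thm:rate}, nor whether Theorem~\ref{thm:lower} is tight or holds for randomized methods.

\begin{thebibliography}{99}\small
\bibitem{AMS} P.-A. Absil, R. Mahony and R. Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.
\bibitem{BM} Y. Bai and S. Mei. Analysis of sequential quadratic programming through the lens of Riemannian optimization. arXiv:1805.08756, 2018.
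\bibitem{BK} P. Buser and H. Karcher. \emph{Gromov's Almost Flat Manifolds}. Ast\'erisque 81, 1981.
\bibitem{CE} J. Cheeger and D. G. Ebin. \emph{Comparison Theorems in Riemannian Geometry}. AMS Chelsea, 2008.
\bibitem{CMB} C. Criscitiello, D. Mart\'inez-Rubio and N. Boumal. Open problem: Polynomial linearly-convergent method for geodesically convex optimization? \emph{COLT}, 2023. arXiv:2307.12743.
\bibitem{DGM} M. D\'iaz, B. Grimmer and I. McPherson. Nonsmooth Riemannian optimization with inexact manifold primitives via bundle methods. arXiv:2604.27078, 2026.
\bibitem{GF} F. Goyens and F. Feppon. The Riemannian landing method: From projected gradient flows to SQP. arXiv:2603.24309, 2026.
\bibitem{HNW} H. Hirai, H. Nieuwboer and M. Walter. Interior-point methods on manifolds: theory and applications. arXiv:2303.04771, 2023.
\bibitem{John} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, 187--204, 1948.
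\bibitem{Kul} W. Kulpa. The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly} 104:545--550, 1997.
\bibitem{Len} H. W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Math. Oper. Res.} 8:538--548, 1983.
\bibitem{MR} D. Mart\'inez-Rubio. Global Riemannian acceleration in hyperbolic and spherical spaces. arXiv:2012.03618.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NW} J. Nocedal and S. J. Wright. \emph{Numerical Optimization}, second edition. Springer, 2006.
\bibitem{Rus} A. Rusciano. A Riemannian corollary of Helly's theorem. arXiv:1804.10738, 2019.
\bibitem{Sch} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition. Cambridge University Press, 2014.
\bibitem{Tor} V. Torczon. On the convergence of pattern search algorithms. \emph{SIAM J. Optim.} 7:1--25, 1997.
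\bibitem{ZS} H. Zhang and S. Sra. First-order methods for geodesically convex optimization. \emph{COLT}, 2016.
\bibitem{LS} A polynomial linearly-convergent ellipsoid search algorithm for Riemannian optimization on locally symmetric manifolds. arXiv:2612.25727, 2026.
\end{thebibliography}

\appendix

\section{Proof of technical results}

\subsection{Proof of Lemma~\ref{lem:geom}}\label{app:jacobi}

These are standard comparison estimates; see also~\cite[Chapter 6]{BK}. Put $\kappa=(r/\tau)^2$. All geodesics involved have length $O(r)$, and the curvature tensor has norm $O(\tau^{-2})$, with absolute implied constants.

In a parallel frame along such a geodesic, parametrized by $[0,1]$, a Jacobi field $Y$ satisfies $Y''=A(t)Y$ with $\|A(t)\|=O(\kappa)$. If $Y(0)=0$, integrating gives
\[
Y(t)=t\,(I+O(\kappa))Y'(0),\qquad Y'(t)=(I+O(\kappa))Y'(0).
\]
The same estimates hold with time reversed. They have three consequences.
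\begin{itemize}
\item The derivative of $\Exp_x$ is within $O(\kappa)$ of radial parallel transport.
\item The derivatives of the time-$t$ point of a geodesic with respect to its two endpoints are, respectively, $1-t$ and $t$ times maps within $O(\kappa)$ of parallel transport.
\item The covariant derivative of $y\mapsto\Log_yz$ is $-I+O(\kappa)$.
\end{itemize}
In addition, parallel transport around a geodesic triangle with sides $O(r)$ is $I+O(\kappa)$. Indeed, its deviation from $I$ is at most a constant times the norm of the curvature tensor times the area of a spanning surface. The geodesic cone from one vertex has area $O(r^2)$.

The first consequence and the triangle estimate give the derivative bound in (i), with error $O(\kappa)$. Adding the second consequence gives (ii). Integrating the third along the geodesic from $x$ to $y$ gives (iii). For $C_0$ large enough, all these errors are at most $\delta$. The Jacobian determinant of $\Exp_x$ then lies in $[(1-\delta)^d,(1+\delta)^d]\subseteq[0.98,1.02]$.\hfill$\square$

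\subsection{Constraint sets satisfy Assumption~\ref{ass:geom}}\label{app:embedded}

Put $b=\beta_F/\gamma_F$. The submanifold $\cM=\{F=0\}$ is closed in $\R^n$, so it is complete. Differentiating $F=0$ twice shows that its second fundamental form has norm at most $b$. By the Gauss equation, its sectional curvatures are at most $2b^2$ in absolute value. Conjugate points are therefore at distance at least $\pi/(\sqrt2\,b)$ along any geodesic.

A geodesic of $\cM$ has curvature at most $b$ as a curve in $\R^n$. If its length is less than $\pi/b$, its velocity always makes an acute angle with the velocity at its midpoint, so it cannot be a loop. By Klingenberg's lemma~\cite{CE}, the injectivity radius is at least the smaller of the conjugate distance and half the length of a shortest geodesic loop. It is thus at least $\pi/(2b)$, and Assumption~\ref{ass:geom} holds with $\tau=1/(2b)$.\hfill$\square$

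\end{document}
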